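# Sharp Long-Range Accuracy Limits for Single-Range-Aided Inertial Navigation under Bounded Sensor Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact data and persistent excitation, an inertial measurement unit (IMU), a magnetometer and the range to one anchor determine the full state of a rigid body. We find how much accuracy survives bounded sensor errors when the vehicle may move up to a large distance $D$ from the anchor. Let $\epsilon$ bound the gyroscope error, and let $\gamma$ be the magnitude of the gravity component orthogonal to the magnetic field. We assume a long enough record and fixed excitation and derivative bounds that leave an acceleration margin of $2\gamma$. The error bound of the other sensors is at least a fixed multiple of $\epsilon$ and is $o(\epsilon\sqrt D)$. As $D\to\infty$ with $8\epsilon^2D/\gamma$ bounded away from one from below, the minimax attitude and position errors are asymptotic to $\theta_*$ and $D\sin\theta_*$, where
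$$\cos\theta_*=1-4\epsilon^2D/\gamma .$$
At $D=\gamma/(4\epsilon^2)$, attitudes almost a half-turn apart become indistinguishable. The extremal motions are two mirror-image pendulums of variable length attached to the anchor. We also show that the cascaded observer of Sifour, Berkane and Tayebi, with any fixed constant tuning, has worst-case attitude error at least of order $\min(1,\epsilon D)$. A second stage tuned to $D$ attains the optimal order $\epsilon\sqrt D$.

## 1. Introduction

### 1.1 Motivation and prior work

One ranging beacon is among the lightest aids for an inertial navigation system. Localization from a single range, with the attitude known or absent from the model, was studied by Batista et al. (2011), Indiveri et al. (2016) and Hamel and Samson (2017). Theodosis et al. (2021) made quadratic outputs linear by adding finitely many states. Sifour et al. (2025) applied this lift to a rigid body with unknown attitude. Their Riccati observer estimates position, velocity and gravity in the body frame, and a complementary filter (Mahony et al., 2008) then recovers the attitude. They give a sufficient persistency of excitation (PE) condition for uniform observability. Berkane (2026) has since obtained a necessary and sufficient condition for lifted integrator chains with range outputs.

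The guarantees of Sifour et al. (2025) and Berkane (2026) concern exact data. Their excitation conditions do not involve the distance to the anchor, so they do not say how large an area one anchor can serve with imperfect sensors. Yet an attitude error is multiplied by this distance when the body-frame position is converted to the inertial frame. We are not aware of an earlier bound, valid for all estimators, that describes this effect.

### 1.2 Contributions and organization

Under the assumptions of Sections 3 and 4.1, we obtain three results.

1. We compute the minimax attitude and position errors at long range, including the constant (Theorem 1). For small angles they are $\epsilon\sqrt{8D/\gamma}$ and $\epsilon\sqrt{8D^3/\gamma}$. These leading terms do not depend on the fixed excitation level. They do not improve if the whole body-frame position vector is measured exactly.
2. With fixed constant tuning, the observer of Sifour et al. (2025) misses this limit by a factor of order $\sqrt D$ or more when $\epsilon D\le1$ (Theorem 2).
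3. Replacing its second stage by a filter that uses $D$ restores the optimal order (Theorem 3).

Several ingredients are classical. An accelerometer on a pendulum senses only the force along the rod, and the time scale $\sqrt{D/\gamma}$ is that of Schuler (1923), with the anchor in place of the centre of the Earth. Bounding minimax errors through indistinguishable pairs is the method of optimal recovery (Micchelli and Rivlin, 1977). Our main step is a converse: *every* indistinguishable pair reduces asymptotically to a pendulum, whose angular momentum then gives the sharp bound.

Sections 2 and 3 fix the notation and the problem. Section 4 states the theorems, Section 5 analyses indistinguishable motions, and Section 6 evaluates the formulas. The longer proofs are in the Appendix.

## 2. Preliminaries and Notation

Vector norms are Euclidean, matrix norms are induced, and $[x]_\times y=x\times y$. For $R_1,R_2\in\mathrm{SO}(3)$, $\operatorname{dist}(R_1,R_2)\in[0,\pi]$ is the rotation angle of $R_1R_2^\top$. The gravity vector $g$ and the unit magnetic direction $m$ are known, constant and non-collinear. We set
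$$\gamma=\|m\times g\|,\qquad n=\frac{g-(m^\top g)m}{\gamma},\qquad E(\theta)=\exp(\theta[m]_\times).$$
Dots denote derivatives in the time $t$, and primes derivatives in a slow time $s$. We write $A\sim B$ if $A/B\to1$. Units are fixed. The letter $C$ denotes constants that do not depend on the distance bound, the error bounds, the record length or the motion.

## 3. Problem Formulation

Place the anchor at the origin. A motion is a pair $(p,R)$ with $p\in C^5$, $R\in C^1$ and
$$\ddot p=g+Ra,\qquad \dot R=R[\omega]_\times .$$
Fix $M,\delta,\mu>0$. A motion on $[0,T]$ or $[0,\infty)$ is *$D$-admissible* if, throughout its domain:

- **(A1)** $\|p\|\le D$;
- **(A2)** $\|\omega\|\le M$ and $\|p^{(j)}\|\le M$ for $j=2,\dots,5$;
- **(A3)** $\frac1\delta\int_t^{t+\delta}p^{(4)}p^{(4)\top}\ge\mu I_3$.

Condition (A3) is the PE condition of the lifted model, written in the inertial frame (see Appendix A). We require these bounds to leave room for a pendulum motion.

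**Assumption 1.** There is a periodic trigonometric polynomial $w:\mathbb R\to\mathbb R^3$ that satisfies (A3) with a constant larger than $\mu$, and
$$\sup\|\ddot w\|+2\gamma<M,\qquad \sup\|w^{(j)}\|<M\quad(j=3,4,5).$$

For any $\delta$ and $\mu$, this holds once $M$ is large. One can take a multiple of $(\cos\Omega t,\sin\Omega t,\cos2\Omega t)$ with $\Omega=2\pi/\delta$. We put $W=\sup\|\dot w\|$ and $D'=D-\sup\|w\|$.

A *record* consists of continuous signals $(\omega_y,a_y,m_y,d_y)$. A motion is *consistent* with it if, at all times,
$$\|\omega_y-\omega\|\le\epsilon,\qquad \|a_y-a\|\le\eta,\qquad \|m_y-R^\top m\|\le\eta,\qquad \big|d_y-\|p\|\big|\le\eta .$$
An *estimator* is any map from records on $[0,T]$ to pairs $(\hat p,\hat R)$. It may use all the constants above. The minimax errors are
$$\mathcal E_R=\inf\sup\operatorname{dist}(\hat R,R(T)),\qquad \mathcal E_p=\inf\sup\|\hat p-p(T)\| .$$
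The infimum is over estimators. The supremum is over records and the $D$-admissible motions consistent with them.

The *ambiguities* $\Delta_R$ and $\Delta_p$ are the suprema of $\operatorname{dist}(R_1(T),R_2(T))$ and $\|p_1(T)-p_2(T)\|$ over pairs of $D$-admissible motions consistent with one record. By the triangle inequality, $\mathcal E_R\ge\Delta_R/2$ and $\mathcal E_p\ge\Delta_p/2$.

## 4. Main Results

### 4.1 The accuracy limit

Define
$$\kappa=\epsilon\sqrt{D/\gamma},\qquad \theta_*(\kappa)=\arccos(1-4\kappa^2)=2\arcsin(\sqrt2\,\kappa).$$
For $0<\kappa\le1/2$ one has $2\sqrt2\,\kappa\le\theta_*\le\pi\kappa$. We consider any sequence of parameters $(D,T,\epsilon,\eta)$ such that
$$D\to\infty,\qquad T\ge4\sqrt{D/\gamma},\qquad 0<\kappa\le\tfrac12,\qquad \eta\ge3W\epsilon,\qquad \eta/\kappa\to0. \tag{1}$$
The last two conditions hold, for instance, when $\eta=c\epsilon$ for a fixed $c\ge3W$.

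**Theorem 1.** *Under Assumption 1 and (1):*

*i) $\Delta_R\sim2\theta_*$ and $\Delta_p\sim2D\sin\theta_*$.*

*ii) If also $\limsup\kappa<1/\sqrt8$, then $\mathcal E_R\sim\theta_*$ and $\mathcal E_p\sim D\sin\theta_*$.*

*iii) Both statements remain true if the range and the magnetometer are exact, and even if $R^\top p$ is also measured exactly.*

Taking $\kappa=1/2$ and $\eta=3W\epsilon$ gives $\Delta_R\to\pi$ as $\epsilon\to0$. Thus PE alone provides no noise margin that is uniform in the distance to the anchor.

### 4.2 Cascaded observers

We recall the model of Sifour et al. (2025). Let $p^{\mathcal B}=R^\top p$, $v^{\mathcal B}=R^\top\dot p$, $g^{\mathcal B}=R^\top g$ and
$$\xi=\big(\tfrac12\|p\|^2,\ p^\top\dot p,\ \|\dot p\|^2+p^\top g,\ 3\dot p^\top g\big).$$
Direct differentiation shows that $x=(\xi,p^{\mathcal B},v^{\mathcal B},g^{\mathcal B})\in\mathbb R^{13}$ obeys
$$\begin{aligned}
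&\dot\xi_1=\xi_2,\quad \dot\xi_2=\xi_3+a^\top p^{\mathcal B},\quad \dot\xi_3=\xi_4+2a^\top v^{\mathcal B},\quad \dot\xi_4=3a^\top g^{\mathcal B}+3\|g\|^2,\\
&\dot p^{\mathcal B}=-\omega\times p^{\mathcal B}+v^{\mathcal B},\quad \dot v^{\mathcal B}=-\omega\times v^{\mathcal B}+g^{\mathcal B}+a,\quad \dot g^{\mathcal B}=-\omega\times g^{\mathcal B}.
\end{aligned}\tag{2}$$
(The factor 3 on $\|g\|^2$ is missing from their printed model.) Write (2) as $\dot x=\mathcal Ax+u$, with output $\mathcal Cx=\xi_1$. Let $\mathcal A_y,u_y$ be the same quantities evaluated on the record. Their observer is
$$\begin{aligned}
\dot{\hat x}&=\mathcal A_y\hat x+u_y+K(\tfrac12d_y^2-\mathcal C\hat x),\qquad K=P\mathcal C^\top Q,\\
\dot P&=\mathcal A_yP+P\mathcal A_y^\top-P\mathcal C^\top Q\mathcal CP+V,
\end{aligned}\tag{3}$$
$$\dot{\hat R}=\hat R\big[\omega_y+k_1\rho_1\,m_y\times\hat R^\top m+k_1\rho_2\,\hat g^{\mathcal B}\times\hat R^\top g\big]_\times. \tag{4}$$
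The position estimate is $\hat p=\hat R\hat p^{\mathcal B}$. We take $Q,V,P(0)$ constant and positive definite and $k_1,\rho_1,\rho_2>0$, all independent of $D$.

**Theorem 2.** *Under Assumption 1, for every such tuning there are $c,D_0>0$ and times $T_j\to\infty$ with the following property. For all $D\ge D_0$, $\epsilon>0$ and $j$, there are a $D$-admissible motion and a gyroscope error of norm at most $\epsilon$, with all other sensors exact, for which (3)–(4), started at the true state, gives at time $T_j$*
$$\operatorname{dist}(\hat R,R)\ge c\min(1,\epsilon D),\qquad \|\hat p-p\|\ge cD\min(1,\epsilon D).$$

This loss can be avoided. Keep (3), set $\nu=\sqrt{\gamma/D}$, and replace (4) by
$$\begin{aligned}
\dot{\bar p}&=-\omega_y\times\bar p+\bar v+3\nu(\hat p^{\mathcal B}-\bar p),\\
\dot{\bar v}&=-\omega_y\times\bar v+\bar g+a_y+3\nu^2(\hat p^{\mathcal B}-\bar p),\\
\dot{\bar g}&=-\omega_y\times\bar g+\nu^3(\hat p^{\mathcal B}-\bar p).
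\end{aligned}\tag{5}$$
These gains follow the usual scaling of high-gain observers (Khalil and Praly, 2014), used here with a small parameter. Let $\hat R$ minimize $\|\hat R^\top m-m_y\|^2+\|\hat R^\top g-\bar g\|^2$ over $\mathrm{SO}(3)$ (Wahba, 1965), and keep $\hat p=\hat R\hat p^{\mathcal B}$.

**Theorem 3.** *There are $C,\eta_0>0$ such that the following holds for all $D\ge1$ and $\epsilon,\eta\le\eta_0$. For every $D$-admissible motion on $[0,\infty)$, every record with which it is consistent, and all initial estimates, the observer (3), (5) satisfies*
$$\limsup_{t\to\infty}\operatorname{dist}(\hat R,R)\le C(\epsilon\sqrt D+\eta),\qquad \limsup_{t\to\infty}\|\hat p-p\|\le CD(\epsilon\sqrt D+\eta).$$

Theorems 2 and 3 are proved in Appendices D and E. Remark 7 shows that the orders in Theorem 3 are optimal in the regime (1).

## 5. Indistinguishability Analysis

We first need observability with constants that do not depend on $D$. Its qualitative form is due to Sifour et al. (2025) and Berkane (2026).

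**Lemma 4.** *There are $L,c>0$, depending only on $M,\delta,\mu,g$, such that along every motion satisfying (A2)–(A3), the observability Gramian of $(\mathcal A,\mathcal C)$ on every window of length $L$ is at least $cI_{13}$.*

The proof is in Appendix A. The next lemma describes a pendulum in normalized units. It swings at full length, and is then pulled through its pivot to the opposite side while its angle grows at almost the largest allowed rate.

**Lemma 5.** *For all sufficiently small $\beta>0$ and all $\kappa\in(0,1/2]$, there are smooth functions $l,\theta$ on $(-\infty,0]$ such that:*

*a) $l\theta''+2l'\theta'+\sin\theta=0$, $|l|\le1$ and $|\theta'|\le\kappa$;*

*b) $\theta(0)=\theta_*(\kappa\sqrt{1-2\beta})$ and $l(0)\le-1+5\beta$;*

*c) $|(le^{i\theta})''|\le2$, and the derivatives of orders $1$ to $5$ of $l$ and $\theta/\kappa$ are bounded by a constant depending only on $\beta$.*

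The proof is in Appendix B. This pendulum and its mirror image give the lower bound.

**Proposition 6.** *Under Assumption 1 and (1),*
$$\Delta_R\ge(2-o(1))\,\theta_*,\qquad \Delta_p\ge(2-o(1))\,D\sin\theta_*,$$
*even when $d_y$, $m_y$ and $R^\top p$ are exact.*

*Proof.* Fix $\beta$. Apply Lemma 5 with $\kappa'=\epsilon\sqrt{D'/\gamma}$, and put $s=\nu'(t-T)$ with $\nu'=\sqrt{\gamma/D'}$. With $\ell=D'l$,
$$\ell\ddot\theta+2\dot\ell\dot\theta+\gamma\sin\theta=0,\qquad |\dot\theta|\le\epsilon,\qquad \ddot\theta=O(\nu'\epsilon). \tag{6}$$
Define two motions by
$$b=\ell n+w,\qquad R_\pm=E(\pm\theta),\qquad p_\pm=R_\pm b. \tag{7}$$

*Admissibility.* Clearly $\|p_\pm\|\le D$. By Lemma 5(c), the second derivative of $R_\pm\ell n$ has norm at most $2\gamma$, and its derivatives of orders 3 to 5 are $O(\nu')$. Also $(R_\pm w)^{(j)}=R_\pm w^{(j)}+O(\nu')$ for $j\le5$, and $R_\pm$ varies by $O(\nu')$ over a window of length $\delta$. Assumption 1 therefore gives (A2)–(A3) for large $D$.

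*Consistency.* Both motions have $R_\pm^\top p_\pm=b$ and $R_\pm^\top m=m$. Their angular velocities $\pm\dot\theta m$ are within $\epsilon$ of $\omega_y=0$. Their apparent accelerations are
$$a_\pm=\ddot b+\dot\theta^2[m]_\times^2b-(m^\top g)m-\gamma\cos\theta\,n\ \pm\ m\times\big(2\dot\theta\dot b+\ddot\theta b+\gamma\sin\theta\,n\big).$$
By (6),
$$\tfrac12(a_+-a_-)=m\times(2\dot\theta\dot w+\ddot\theta w). \tag{8}$$
This has norm at most $3W\epsilon\le\eta$ for large $D$. Both motions are thus consistent with the record $\big(0,\tfrac12(a_++a_-),m,\|b\|\big)$.

*Separation.* At time $T$ the attitudes are $2\theta_e$ apart, where $\theta_e=\theta_*(\kappa'\sqrt{1-2\beta})$. The positions are at least $2\big((1-5\beta)D'-\sup\|w\|\big)\sin\theta_e$ apart. Since $\theta_*$ is 4-Lipschitz on $[0,1/2]$, we have $\theta_e/\theta_*(\kappa)\ge1-C\beta-o(1)$. Let $D\to\infty$ and then $\beta\to0$. $\square$

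On these motions, the body-frame regressor printed in Lemma 4 of Sifour et al. (2025) equals $w^{(4)}+O(\nu')$. They therefore satisfy that form of the PE condition as well.

**Remark 7.** The final pull through the pivot affects only the constant. In (7), take the ordinary pendulum $l\equiv1$ with maximal rate $\kappa'$, for all time. The same proof gives two $D$-admissible motions on $[0,\infty)$ with one record and swing amplitude $2\arcsin(\kappa'/2)\ge\kappa'$. Hence, for large $D$, every observer has worst-case limit superior of the error at least $(1-o(1))\kappa$ in attitude and $\kappa D/2$ in position.

The converse says that no other pair does better.

**Proposition 8.** *Under (1), let $(p_1,R_1)$ and $(p_2,R_2)$ be $D$-admissible and consistent with one record. Then there is $\theta\in[-\pi/2,\pi/2]$ such that, at time $T$,*
$$\|R_1-E(2\theta)R_2\|\le C\eta,\qquad \|p_1-E(2\theta)p_2\|\le CD\eta,\qquad |\theta|\le(1+o(1))\,\theta_* .$$
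*The $o(1)$ is uniform over all such pairs.*

The proof is in Appendix C.

*Proof of Theorem 1.* Since $\eta=o(\theta_*)$ and $\|p_2-E(2\theta)p_2\|\le2D|\sin\theta|$, Propositions 6 and 8 give (i). They also give the lower bounds in (ii).

For the upper bounds in (ii), fix a record and the final state $(p_0,R_0)$ of one consistent admissible motion. By Proposition 8, every other such final state is within $(CD\eta,C\eta)$ of $(E(\alpha)p_0,E(\alpha)R_0)$ for some angle $\alpha$. There is $\bar\theta=(1+o(1))\theta_*$ such that $|\alpha|\le2\bar\theta$ and any two of these angles are at most $2\bar\theta$ apart on the circle.

Because $\limsup\kappa<1/\sqrt8$, eventually $\bar\theta<\pi/3$. Then $|\alpha-\alpha'|\le4\bar\theta<2\pi-2\bar\theta$, so in fact $|\alpha-\alpha'|\le2\bar\theta$. All the angles therefore lie in an interval $[\alpha_0-\bar\theta,\alpha_0+\bar\theta]$. Choose
$$\hat R=E(\alpha_0)R_0,\qquad \hat p=\tfrac12\big(E(\alpha_0-\bar\theta)+E(\alpha_0+\bar\theta)\big)p_0 .$$
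The point $\hat p$ is the midpoint of the chord of a circular arc of half-angle $\bar\theta$ and radius at most $D$. It is within $D\sin\bar\theta$ of the whole arc. The errors are thus at most $\bar\theta+C\eta$ and $D\sin\bar\theta+CD\eta$.

Finally, better measurements cannot increase the errors, and Proposition 6 holds for the measurements in (iii). $\square$

## 6. Numerical Illustration

The table evaluates the leading terms of Theorem 1. It is not a simulation. We use the gravity and magnetic vectors of Sifour et al. (2025), for which $\gamma\approx6.94\ \mathrm{m/s^2}$.

| $\epsilon$ (rad/s) | $D$ | $\theta_*$ | $D\sin\theta_*$ |
|---|---|---|---|
| $10^{-3}$ | 100 m | $0.62^\circ$ | 1.1 m |
| $10^{-3}$ | 1 km | $1.9^\circ$ | 34 m |
| $10^{-2}$ | 100 m | $6.2^\circ$ | 11 m |
| $10^{-2}$ | 1 km | $20^\circ$ | 335 m |

For $\epsilon=10^{-2}$ rad/s, the half-turn distance $\gamma/(4\epsilon^2)$ is about 17 km.

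## 7. Conclusion

In the regime (1), the worst-case accuracy of single-range-aided inertial navigation is governed by $\epsilon\sqrt{D/\gamma}$. A higher fixed excitation level, an exact range and an added bearing all leave the leading term unchanged. The existing cascade with fixed tuning can incur attitude errors of order one at distances of order $1/\epsilon$. The unavoidable distance is of order $1/\epsilon^2$, and a second stage tuned to the pendulum frequency reaches that order.

Three cases are not settled here. For $1/\sqrt8\le\kappa\le1/2$ we determine the ambiguities, and hence the minimax errors only within a factor of two. Our lower bound uses an accelerometer error of size $3W\epsilon$ to hide the Coriolis term (8), so it does not cover a perfect accelerometer. Stochastic noise is not treated.

## Appendix

### A. Proof of Lemma 4

Consider a solution of $\dot x=\mathcal Ax$ on a window of length $L\ge\max(1,\delta)$. Rotate its three vector components by $R$, which preserves norms. They become $q,\dot q,\ddot q$ for a vector polynomial $q$ of degree at most two. With $f=\ddot p-g$, the homogeneous part of (2) gives
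$$\xi_1^{(4)}=\ddot f^\top q+4\dot f^\top\dot q+6f^\top\ddot q,\qquad \ddot f=p^{(4)} .$$

Suppose that $\xi_1\equiv0$ and $q\ne0$. Normalize so that $\max\|q\|=\|q(t_0)\|=1$ on the window. Markov's inequality gives $\|\dot q\|,\|\ddot q\|\le C/L$, so $|\ddot f^\top q|\le C/L$. On a subwindow of length $\delta$ containing $t_0$, it follows that $|\ddot f(t)^\top q(t_0)|\le C/L$. For $L$ large this contradicts (A3). Hence $q=0$, and then $\xi=0$. The Gramian is therefore positive definite.

This argument applies to every $f\in C^2[0,L]$ such that $\|f+g\|,\|\dot f\|,\|\ddot f\|\le M$ and $\ddot f$ is $M$-Lipschitz and satisfies (A3). These functions form a compact subset of $C^2[0,L]$. The rotated Gramian is continuous in $f$, so its least eigenvalue has a positive minimum. $\square$

### B. Proof of Lemma 5

We construct the functions on a half-line and shift time at the end.

*Swing.* For $s\le0$, let $l=1$ and $\theta''=-\sin\theta$, with $\theta(0)=0$ and $\theta'(0)=\kappa$. Then $\theta'^2=\kappa^2-2(1-\cos\theta)$, so $|\theta'|\le\kappa$ and $|\sin\theta|\le\kappa$.

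*Pull.* Choose a smooth $h:[0,\infty)\to[0,1]$ with $h=1$ near $0$, $h=0$ on $[\beta,\infty)$ and $|zh_z|\le\beta$. Such a function exists because $\int_0^\beta dz/z=\infty$. Define $U>0$ and $\Lambda$ by
$$U(z)^2=1-2\int_0^zh,\qquad \Lambda_z=\frac{h\Lambda-1}{2U^2},\qquad \Lambda(0)=1 .$$
Note that $1-2\beta\le U^2\le1$. For $s\ge0$, put
$$z=\frac{1-\cos\theta}{\kappa^2},\qquad \theta'=\kappa U(z),\qquad l=\Lambda(z).$$
Stop when $z=z_e:=4(1-2\beta)$. This happens in finite time, at $\theta=\theta_*(\kappa\sqrt{1-2\beta})<\pi/2$. While $h(z)=1$, these formulas reproduce the swing, so the two phases join smoothly.

Since $z'=U\sin\theta/\kappa$ and $UU_z=-h$,
$$\theta''=-h\sin\theta,\qquad 2l'\theta'=(h\Lambda-1)\sin\theta .$$
This gives the equation in (a).

The function $1-\Lambda$ solves a linear equation with zero initial value and nonnegative forcing $(1-h)/(2U^2)$. Hence $\Lambda\le1$. For small $\beta$, $\Lambda$ is positive on $[0,\beta]$. Therefore
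$$-\frac1{2(1-2\beta)}\le\Lambda_z\le0\quad\text{everywhere},\qquad \Lambda_z\le-\frac12\quad\text{for }z\ge\beta .$$
It follows that $-1\le\Lambda(z_e)\le-1+5\beta$. This completes (a) and (b).

For (c), part (a) gives
$$(le^{i\theta})''=e^{i\theta}\big(l''-l\theta'^2-i\sin\theta\big).$$
In the pull phase, $l''=\Lambda_{zz}z'^2+\Lambda_zz''$, where $z'^2\le2z$ and
$$|z''|=\big|U^2\cos\theta-h\sin^2\theta/\kappa^2\big|\le1+2\beta .$$
Also
$$\Lambda_{zz}=\frac{h_z\Lambda+h\Lambda_z}{2U^2}+\frac{h(h\Lambda-1)}{U^4}$$
vanishes for $z\ge\beta$ and satisfies $z|\Lambda_{zz}|\le C\beta$. Thus $|l''|\le\frac12+C\beta\le1$ for small $\beta$. Since $|l\theta'^2|\le1/4$, we get $|(le^{i\theta})''|\le2$ in both phases.

In the swing phase, the remaining bounds follow by differentiating $\theta''=-\sin\theta$. In the pull phase, put $y=\sin\theta/\kappa$. Then $z'=U(z)y$ and $y'=U(z)(1-\kappa^2z)$. This system is smooth in $(z,y,\kappa)$, and the solution stays in $[0,4]\times[0,\sqrt8]$. So the derivatives of $l=\Lambda(z)$ and $\theta'/\kappa=U(z)$ are bounded uniformly in $\kappa$. $\square$

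### C. Proof of Proposition 8

Note that (1) implies $\epsilon\le C\eta$ and $\eta\to0$. Put $\tilde R=R_1R_2^\top$.

**Step 1: the body-frame positions almost agree.** Taylor's formula over a time $\sqrt{D/\gamma}$, with (A1)–(A2), gives $\|\dot p_j\|\le C\sqrt D$. Let $x_1,x_2$ be the lifted states and $e=x_1-x_2$. The matrix $\mathcal A_1-\mathcal A_2$ has norm at most $C\eta$ and acts only on the nine vector coordinates. Hence
$$\|\dot e-\mathcal A_1e\|\le CD\eta,\qquad |\mathcal Ce|\le2D\eta .$$
Lemma 4 and variation of constants on windows of length $L$ give $\|e\|\le CD\eta$ on $[0,T]$. Together with the accelerometer bound, this yields
$$\|p_1-\tilde Rp_2\|\le CD\eta,\qquad \|(\ddot p_1-g)-\tilde R(\ddot p_2-g)\|\le2\eta. \tag{9}$$

**Step 2: the relative attitude is almost a rotation about $m$.** Consistency gives $\|\tilde Rm-m\|\le2\eta$ and $\|\dot{\tilde R}\|\le2\epsilon$. For $v\in\mathbb R^3$, write $v^{\mathbb C}=n^\top v+i(m\times n)^\top v$. Then $(E(\alpha)v)^{\mathbb C}=e^{i\alpha}v^{\mathbb C}$ and $g^{\mathbb C}=\gamma$.

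The number $(\tilde Rn)^{\mathbb C}$ has modulus at least $\sqrt{1-4\eta^2}$. Let $2\theta(t)$ be its continuous argument, chosen with $|\theta(T)|\le\pi/2$. Then
$$|\dot\theta|\le\frac{\epsilon}{\sqrt{1-4\eta^2}},\qquad \|\tilde R-E(2\theta)\|\le C\eta .$$
The second bound holds because the two rotations agree within $C\eta$ on $m$ and $n$, hence also on $m\times n$. With (9), this proves the first two claims.

**Step 3: reduction to one pendulum.** Use the slow time $s=\sqrt{\gamma/D}\,(t-T)\in[-4,0]$, and set $Z_j=p_j^{\mathbb C}/D$. By (9),
$$e^{-i\theta}Z_1-e^{i\theta}Z_2=O(\eta),\qquad e^{-i\theta}(Z_1''-1)-e^{i\theta}(Z_2''-1)=O(\eta).$$
Let $Z=(Z_1+\overline{Z_2})/2$, the average of the first motion and the mirror image of the second. Taking imaginary parts gives
$$\operatorname{Im}(e^{-i\theta}Z)=O(\eta),\qquad \operatorname{Im}\big(e^{-i\theta}(Z''-1)\big)=O(\eta). \tag{10}$$
Moreover $|Z|\le1$, $|Z''|\le M/\gamma$ and $|\theta'|\le(1+o(1))\kappa$.

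**Step 4: passage to the limit.** Suppose the third claim fails. Then for some $\beta\in(0,1/4]$, along a subsequence, there are pairs with $|\theta(0)|\ge(1+\beta)\theta_*(\kappa)$. Replacing $(Z,\theta)$ by $(\overline Z,-\theta)$ if necessary, assume $\theta(0)>0$. Since $\theta(0)\le\pi/2$, there is $k\in[\kappa,1/2]$ with $\theta(0)=(1+\beta)\theta_*(k)$. Pass to a subsequence with $k\to k_0\in[0,1/2]$. Put
$$\vartheta=\theta/k,\qquad X=\operatorname{Re}Z,\qquad Y=\operatorname{Im}Z/k,\qquad c=\cos(k\vartheta),\qquad \sigma=\sin(k\vartheta)/k .$$
Then $\vartheta(0)\le5\pi/4<4$ and $|\vartheta'|\le1+o(1)$. Because $\eta/k\to0$, (10) shows that $cY-\sigma X$ and $cY''-\sigma(X''-1)$ tend to zero uniformly.

The functions $X$ and $Y$ are bounded in $W^{2,\infty}(-4,0)$. This is immediate except for $Y$ when $k_0=0$. In that case it follows from the two relations just obtained, since $c\to1$ uniformly. Along a further subsequence, $\vartheta$ converges uniformly, $X$ and $Y$ converge in $C^1$, and their second derivatives converge weakly-$*$.

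Keep the same letters for the limits, and interpret quotients by $k_0$ as their limits when $k_0=0$. Then, almost everywhere,
$$cY=\sigma X,\qquad cY''=\sigma(X''-1),\qquad X^2+k_0^2Y^2\le1,\qquad |\vartheta'|\le1, \tag{11}$$
where $c=\cos(k_0\vartheta)$ and $\sigma=\sin(k_0\vartheta)/k_0$. Also
$$\vartheta_0:=\vartheta(0)=(1+\beta)\,\theta_*(k_0)/k_0<4,\qquad k_0\vartheta_0\le\pi/2. \tag{12}$$

**Step 5: angular momentum.** Let $l=cX+k_0^2\sigma Y$. Since $c^2+k_0^2\sigma^2=1$, (11) gives $X=lc$, $Y=l\sigma$ and $|l|\le1$. For $J=XY'-YX'$ we obtain, almost everywhere,
$$J=l^2\vartheta',\qquad J'=l(cY''-\sigma X'')=-l\sigma .$$
Thus $J$ is $C^1$, and $|J|\le l^2\le1$ everywhere.

On $I=(-\vartheta_0,0)$ we have $|\vartheta(s)-\vartheta_0|\le|s|$. Since $k_0\vartheta_0\le\pi/2$,
$$\sigma(s)\ge\frac{\sin\big(k_0(\vartheta_0-|s|)\big)}{k_0}>0. \tag{13}$$

We claim that $J$ has at most one zero in $I$. Suppose it has two. If $J$ is not identically zero between them, then $|J|$ has a positive interior maximum. There $J'=0$, so $l=0$ and hence $J=0$, a contradiction. If $J$ vanishes between them, then $l=X=Y=0$ on that interval. The second equation in (11) then gives $\sigma=0$, contradicting (13).

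Where $J\ne0$ we have $l\ne0$, so $J'\ne0$. Therefore $\sqrt{|J|}$ is monotone on each of at most two subintervals of $I$, with values in $[0,1]$. On these subintervals,
$$\Big|\big(\sqrt{|J|}\big)'\Big|=\frac{|l|\,\sigma}{2\sqrt{|J|}}\ge\frac\sigma2 .$$
Integrating and using (13),
$$\frac{1-\cos(k_0\vartheta_0)}{k_0^2}\le\int_I\sigma\,ds\le4 .$$
This says that $\vartheta_0\le\theta_*(k_0)/k_0$, which contradicts (12). $\square$

### D. Proof of Theorem 2

Here and in Appendix E we use the standard stability theorem for Riccati observers (Bucy, 1967; Hamel and Samson, 2017, Lemma 2.6). Suppose $\mathcal A_y$ is bounded and its observability Gramian is at least $cI$ on all windows of length $L$. Then $P$ stays between two positive multiples of $I$, and the transition matrix of $\mathcal A_y-K\mathcal C$ decays exponentially. The constants depend only on these bounds and on $Q,V,P(0)$.

Take $R\equiv I_3$ and $p=D'n_0+w$, with a unit vector $n_0$ to be chosen. This motion is $D$-admissible. The signal $a=\ddot w-g$ is periodic and analytic, with isolated zeros. It does not depend on $D$ or $n_0$, and with exact data neither do $\mathcal A$ and $P$.

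Choose multiples $t_j\to\infty$ of the period such that $P(t_j)\to P_\infty>0$. Let $K_\infty$ be the gain generated from $P_\infty$ at time $0$, and let $\Psi$ be the transition matrix of $\mathcal A-K_\infty\mathcal C$. Let $B_p\in\mathbb R^{13\times3}$ insert a vector into the $p^{\mathcal B}$ coordinates, and put $Gx=g\times g^{\mathcal B}$.

*Claim: $G\Psi(t,\tau)B_p\ne0$ for some $t>\tau>0$.* Suppose not. Fix $t$ and let $N(\tau)=G\Psi(t,\tau)$, so that $dN/d\tau=-N(\mathcal A-K_\infty\mathcal C)$. With $e_1,e_2$ the first two basis vectors of $\mathbb R^{13}$, (2) gives
$$(\mathcal A-K_\infty\mathcal C)B_p=e_2a^\top,\qquad (\mathcal A-K_\infty\mathcal C)e_2=e_1,\qquad (\mathcal A-K_\infty\mathcal C)e_1=-K_\infty .$$
Successive differentiations of $NB_p\equiv0$ give $Ne_2\equiv0$, $Ne_1\equiv0$ and $NK_\infty\equiv0$. At $\tau=t$ this reads $GK_\infty(t)=0$, for every $t>0$. Since $G\mathcal A=0$, we get $G\Psi(t,0)\equiv G\ne0$. This contradicts exponential decay and proves the claim.

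There are therefore a unit vector $n_1$ and a continuous bump $\psi$, with $|\psi|\le1$ and compact support in $(0,\infty)$, such that the solution of
$$\dot\zeta=(\mathcal A-K_\infty\mathcal C)\zeta+\psi B_pn_1,\qquad \zeta(0)=0,$$
has $G\zeta\not\equiv0$. With $\hat R=\exp([r]_\times)$, the linearization of (4) driven by $\zeta$ is
$$\dot r=k_1\big(\rho_1[m]_\times^2+\rho_2[g]_\times^2\big)r-k_1\rho_2G\zeta,\qquad r(0)=0 .$$
Hence $r(t_*)\ne0$ for some $t_*$. Choose $n_0$ orthogonal to both $n_1$ and $r(t_*)$.

Let $\lambda=\min(\lambda_0,\epsilon D')$, and apply the gyroscope error
$$\omega_y=\frac{\lambda}{D'}\,\psi(t-t_j)\,n_1\times n_0 .$$
The observer is exact until $t_j$. Afterwards $\tilde x=\hat x-x$ satisfies
$$\dot{\tilde x}=(\mathcal A_y-K\mathcal C)\tilde x+\lambda\psi(t-t_j)B_pn_1+O(\lambda/D).$$
By continuous dependence on $[t_j,t_j+t_*]$, we have $\tilde x=\lambda\big(\zeta(t-t_j)+O(1/D)+o_j(1)\big)$. Here $o_j(1)\to0$ as $j\to\infty$, uniformly in $\lambda$ and $D$. Consequently, at $T_j=t_j+t_*$,
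$$\hat R=I_3+\lambda[r(t_*)]_\times+\lambda\big(O(\lambda+1/D)+o_j(1)\big),\qquad \hat p-p=(\hat R-I_3)p+O(\lambda).$$
Finally, $\|r(t_*)\times n_0\|=\|r(t_*)\|$. Both bounds follow on choosing $\lambda_0$ small and $D_0$ large, and discarding finitely many $j$. $\square$

### E. Proof of Theorem 3

We have $\|\mathcal A_y-\mathcal A\|\le C(\epsilon+\eta)$. For small $\eta_0$, Lemma 4 therefore holds for $\mathcal A_y$ with $c/2$ in place of $c$. As in Step 1 of Appendix C, $\|\dot p\|\le C\sqrt D$, and the error equation of (3) has forcing of norm at most $CD(\epsilon+\eta)$. Hence
$$\limsup_{t\to\infty}\|\hat p^{\mathcal B}-p^{\mathcal B}\|\le CD(\epsilon+\eta). \tag{14}$$

Put $e=\big(\nu^2(\bar p-p^{\mathcal B}),\ \nu(\bar v-v^{\mathcal B}),\ \bar g-g^{\mathcal B}\big)$. By (2) and (5),
$$\dot e=\big(\nu H\otimes I_3-I_3\otimes[\omega_y]_\times\big)e+F,\qquad H=\begin{bmatrix}-3&1&0\\-3&0&1\\-1&0&0\end{bmatrix},$$
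where
$$\|F\|\le C\big(\nu^3\|\hat p^{\mathcal B}-p^{\mathcal B}\|+\epsilon(\nu^2D+\nu\sqrt D+1)+\nu\eta\big).$$
Since $\nu^2D=\gamma$, (14) gives $\limsup\|F\|\le C(\epsilon+\nu\eta)$.

All eigenvalues of $H$ equal $-1$. The two Kronecker terms commute, and the second generates orthogonal matrices. The transition matrix over a time $t$ thus has norm at most $Ce^{-\nu t/2}$, and
$$\limsup_{t\to\infty}\|\bar g-g^{\mathcal B}\|\le C(\epsilon/\nu+\eta).$$

Comparing the cost of the minimizer $\hat R$ with that of $R$ bounds $\|(\hat R-R)^\top m\|$ and $\|(\hat R-R)^\top g\|$ by $C(\eta+\|\bar g-g^{\mathcal B}\|)$. A bound of the same form follows for $m\times g$, and hence for $\|\hat R-R\|$. This proves the attitude estimate. The position estimate follows from (14) and
$$\|\hat p-p\|\le\|\hat p^{\mathcal B}-p^{\mathcal B}\|+D\|\hat R-R\|.\qquad\square$$
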